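\documentclass[letterpaper,draftclsnofoot,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{{\boldsymbol i}}
\newcommand{\bl}{{\boldsymbol \ell}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Skip-Sliding Window Codes over Binary-Input Symmetric Channels:
The Exact Exponent of the Capacity Gap up to Half Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Window constraints are placed on the inputs of noisy channels in storage and in energy transfer, and no general formula for the resulting capacity is known. A binary skip-sliding window code requires at least $W$ ones in each of a sequence of windows of length $L$ spaced $J$ symbols apart. Consider any binary-input memoryless symmetric channel that is neither noiseless nor useless. We prove that if $W\ge1$ and $W/L\to w\le1/2$ as $L\to\infty$, then the constraint lowers the capacity by $\exp(-LE+o(L))$, where $E$ is an explicit elliptic integral. The exponent depends only on $w$ and the maximal correlation of the channel. In particular, it is the same for sliding windows as for disjoint subblocks. For $w<1/2$ it is strictly larger than the exponent given by Mrs.\ Gerber's Lemma. The result covers $(0,k)$ runlength-limited codes and locally balanced codes. For $w\le1/2$ we also find the asymptotic order of independence that a distribution on the code can have. For $1/2<w<1$ and $L/J$ tending to a finite limit, we show that the limiting capacity exceeds that of subblock codes exactly when this limit is not an integer.
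\end{abstract}

\section{Introduction}
Many systems restrict the weight of every window of the transmitted sequence. A $(0,k)$ runlength-limited (RLL) code has a one among every $k+1$ consecutive symbols \cite{Immink}. Codes for DNA storage keep every window nearly balanced \cite{GKVYZ}. Codes for simultaneous information and energy transfer put enough ones in each subblock to power the receiver \cite{TMV}.

Wu, Tandon, Varshney, and Motani \cite{WTVM} introduced \emph{skip-sliding window} (SSW) codes, in which the constrained windows have length $L$ and are spaced $J$ apart. The case $J=1$ gives sliding window constraint (SWC) codes, and $J=L$ gives subblock energy-constraint (SEC) codes. They computed the noiseless capacity by transfer matrices and found that overlapping windows sometimes give a higher capacity than disjoint ones. For the binary symmetric channel (BSC) and the binary erasure channel (BEC), they gave bounds that become tight at the two extremes of the noise level.

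The capacity of a noisy channel with constrained input is an old problem \cite{ZW}. For a fixed constraint there are low-noise expansions \cite{HM,JS,LH} and good computable upper bounds \cite{Thangaraj}. For SEC codes the capacity is a finite-dimensional optimization \cite{TMV}. For long windows whose required fraction of ones stays below one half, Hoeffding's inequality shows that the loss of rate is exponentially small in $L$; see \cite{NCI}. To our knowledge, the exponent of this loss has not been determined on any noisy channel considered here, even for SEC or RLL codes.

This work determines that exponent at every noise level. Without noise, the loss is governed by the probability that a random window is forbidden. With noise, the transmitter can do exponentially better. It reweights the permitted words so that the absence of the forbidden ones is almost invisible at the output. The difficulties are to find the best reweighting and to carry it out in all overlapping windows at once.

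The results are as follows. In all of them $L\to\infty$, $W\ge1$, and $W/L\to w$.
\begin{enumerate}
\item For $w\le1/2$ and every binary-input memoryless symmetric (BMS) channel that is neither noiseless nor useless, we give the exact exponent of the capacity gap. It does not depend on $J$ (Theorem~\ref{thm:main}).
\item For $w\le1/2$, the largest $k$ for which the code supports a $k$-wise independent uniform distribution at every length is $(1-2\sqrt{w(1-w)}+o(1))L$, again for every $J$ (Theorem~\ref{thm:indep}).
\item For $1/2<w<1$ and $L/J$ tending to a finite limit, we give the limiting capacity on every BMS channel of positive capacity. It exceeds that of SEC codes exactly when the limit of $L/J$ is not an integer (Theorem~\ref{thm:heavy}).
\end{enumerate}

Several ideas come from earlier work. Quadrature rules were used as channel inputs by Wu and Verd\'u \cite{WV}. Polyanskiy and Wu \cite{PW} showed that they can approximate a Gaussian law far better than truncation does. Our analysis of one window uses a commuting tridiagonal matrix, as Slepian did for discrete prolate sequences \cite{Slepian}. Our input distribution has the form of Smolyak's sparse-grid rule \cite{Smolyak}. We prove its positivity by an induction of the kind used for the Lov\'asz local lemma \cite{SS}, and we analyze its output through Goulden--Jackson clusters \cite{GJ}, which \cite{WTVM} used for enumeration.

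Section~\ref{sec:model} defines the problem and states the main theorem. Section~\ref{sec:spec} finds the spectrum of a single window. Sections~\ref{sec:upper} and~\ref{sec:lower} prove matching upper and lower bounds on the capacity. Section~\ref{sec:prop} proves the other two theorems, and Section~\ref{sec:con} concludes.

\section{Skip-Sliding Window Codes over Noisy Channels}\label{sec:model}
Logarithms are natural, and $h$ is the binary entropy function.

\begin{mydef}[\cite{WTVM}]
Let $1\le J\le L$ and $1\le W\le L$. The \emph{$(L,J,W)$-SSW code} of length $n=L+kJ$ consists of the binary words with at least $W$ ones in positions $iJ+1,\dots,iJ+L$ for each $0\le i\le k$.
\end{mydef}

Fix a BMS channel with capacity $C$ and any output alphabet. Let $Q$ be its output law under the uniform input. Given the input $x\in\{0,1\}$, the output has density $1+(-1)^x\xi(y)$ with respect to $Q$, where $|\xi|\le1$ and $\EE_Q\xi=0$. The squared maximal correlation of the channel is
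\[
\eta\triangleq\EE_Q\,\xi^2 .
\]
It equals $(1-2p)^2$ for a BSC with crossover probability $p$, and $1-\epsilon$ for a BEC with erasure probability $\epsilon$. The channel is useless if $\eta=0$ and noiseless if $\eta=1$.

\begin{mydef}
The \emph{noisy capacity} and the \emph{capacity gap} are
\[
C^{(L,J,W)}\triangleq\lim_{n\to\infty}\frac1n\max I(X^n;Y^n),\qquad
G^{(L,J,W)}\triangleq C-C^{(L,J,W)},
\]
where the maximum is over distributions on the code. The limit exists by subadditivity.
\end{mydef}

For $0\le a\le1$, let
\begin{equation}\label{eq:E}
E_\eta(a)\triangleq\int_0^{\pi/2}
\frac{1-\sqrt{1-a^2\sin^2\phi}}{\sin\phi\,\sqrt{\cos^2\phi+\eta^2\sin^2\phi}}\,d\phi .
\end{equation}

\begin{thm}\label{thm:main}
Fix a BMS channel with $0<\eta<1$. Let $L\to\infty$, with $W\ge1$, $W/L\to w\in[0,1/2]$, and any $J=J(L)\in\{1,\dots,L\}$. Then
\[
\lim_{L\to\infty}-\frac1L\ln G^{(L,J,W)}=E_\eta(1-2w).
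\]
For $w<1/2$, the same holds if each constrained window must also contain at least $W$ zeros.
\end{thm}

The integrand shows that $E_\eta$ is continuous, convex, and strictly increasing, with $E_\eta(0)=0$. Substituting $p=1/(1+\cos\phi)$ gives
\begin{equation}\label{eq:E1}
E_\eta(1)=\int_{1/2}^1\frac{dp}{\sqrt{\eta^2p^2+(1-\eta^2)(1-p)^2}}=\ln(1+1/\eta).
\end{equation}
The $(0,k)$-RLL code is the $(k+1,1,1)$-SSW code, so its gap is $(1+1/\eta)^{-k+o(k)}$. On a BEC with erasure probability $1/2$, for example, the gap is $3^{-k+o(k)}$, against $2^{-k+o(k)}$ without noise.

\emph{Remark:} Since $E_1'(a)=\operatorname{artanh}a$, we have $E_1(1-2w)=\ln2-h(w)$. Counting forbidden words in disjoint windows shows that the noiseless gap is at least $e^{-LE_1(1-2w)-o(L)}$. The bounds in \cite{WTVM} based on Mrs.\ Gerber's Lemma bound the noisy gap by a quantity of the same order as the noiseless gap. For $a>0$, however, $E_\eta(a)$ increases strictly as $\eta$ decreases and tends to infinity as $\eta\to0$. Those bounds therefore overestimate the gap by an exponential factor whenever $w<1/2$ and $0<\eta<1$.

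We end the section by expressing the gap as a divergence. A \emph{density} is a function $u\ge0$ on $\{0,1\}^n$ with $\EE u=1$, where $\EE$ refers to the uniform input. Let $Tf(y^n)=\EE[f(X^n)\mid Y^n=y^n]$. An input with density $u$ produces an output with density $Tu$ relative to $Q^n$. Write $D(u)=\EE_Q[Tu\ln Tu]$, and let $\|\cdot\|_Q$ be the norm of $L^2(Q^n)$.

\begin{lm}\label{lm:div}
For an input with density $u$, we have $I(X^n;Y^n)=nC-D(u)$ and $D(u)\le\ln\|Tu\|_Q^2$. For every bounded $\psi$,
\begin{equation}\label{eq:test}
\big|\EE_Q[(Tu-1)\psi]\big|\le D(u)\|\psi\|_\infty+2\sqrt{D(u)}\,\|\psi\|_Q .
\end{equation}
\end{lm}
\begin{IEEEproof}
The identity holds because both conditional output laws have divergence $C$ from $Q$. The second claim is Jensen's inequality. For \eqref{eq:test}, put $g=\sqrt{Tu}-1$. Then $Tu-1=g^2+2g$, and the squared Hellinger distance $\EE_Qg^2$ is at most $D(u)$.
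\end{IEEEproof}

Thus $G^{(L,J,W)}=\lim n^{-1}\min D(u)$. The function $D$ is convex. Since $Q^n$ is a product measure, $D(u)$ is at least the sum of the values of $D$ on the marginals of $u$ on disjoint sets of coordinates.

\section{Spectrum of a Single Window}\label{sec:spec}
Consider functions of the weight $x\in\{0,\dots,N\}$ of an $N$-bit word. We regard them as vectors in $\mathbb R^{N+1}$ with the \emph{unweighted} inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The all-ones vector is $\one$. We have
\[
\EE_Q[Tf\,Tg]=\langle f,Mg\rangle,
\]
where $M(x,x')$ is the joint law of the weights of two words drawn independently from the posterior given $Y^N$. Their coordinate pairs $(X_i,X_i')$ are independent, with uniform marginals and $\EE(-1)^{X_i+X_i'}=\eta$. The matrix $M$ is positive semidefinite.

\subsection{A Commuting Tridiagonal Matrix}
Put $m_x=1-2x/N$ and $\kappa_x=(x+1)(N-x)/N^2$, so that $\kappa_{-1}=\kappa_N=0$. For $0\le\eta<1$, define
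\[
(Av)(x)=m_x^2v(x)+(1-\eta^2)\big[\kappa_x\big(v(x)-v(x+1)\big)+\kappa_{x-1}\big(v(x)-v(x-1)\big)\big].
\]
The matrix $A$ is symmetric, positive definite, and tridiagonal with nonzero off-diagonal entries. Its eigenvalues $a_0^2<\dots<a_N^2$, with $a_j>0$, are therefore simple. The absolute row sums give
\begin{equation}\label{eq:gersh}
a_j^2\le1+2(1-\eta^2)/N .
\end{equation}
Let $v_j$ be the corresponding unit eigenvectors, with $v_j(0)>0$. Each is symmetric or antisymmetric under $x\mapsto N-x$.

\begin{lm}\label{lm:comm}
$AM=MA$. Hence $Mv_j=\lambda_jv_j$ for some $\lambda_j\ge0$.
\end{lm}
\begin{IEEEproof}
Represent $v$ by the form $\hat v(s,t)=\sum_xv(x)s^xt^{N-x}$. Put $\sigma=(s+t)/2$ and $\tau=(s-t)/2$. Checking on monomials shows that $N^2(I-A)$ acts on forms as
\begin{align}
\cD&=4st\,\partial_s\partial_t+(1-\eta^2)\big[(s-t)^2\partial_s\partial_t-(s-t)(\partial_s-\partial_t)\big]\nonumber\\
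&=(\sigma^2-\eta^2\tau^2)(\partial_\sigma^2-\partial_\tau^2)-2(1-\eta^2)\tau\partial_\tau .\label{eq:D}
\end{align}
In two sets of variables, $M$ has generating function $P^N$, where $P=\sigma\sigma'+\eta\tau\tau'$. Now
\[
\cD P^N=N(N-1)(\sigma^2-\eta^2\tau^2)(\sigma'^2-\eta^2\tau'^2)P^{N-2}
-2(1-\eta^2)N\eta\tau\tau'P^{N-1}.
\]
This is unchanged when primed and unprimed variables are exchanged. So $AM$ is symmetric, which means that $AM=MA$.
\end{IEEEproof}

\subsection{Eigenvalues}
\begin{lm}\label{lm:val}
Fix $\eta,b\in(0,1)$. As $N\to\infty$,
\[
\max_{j:\,a_j\ge b}\lambda_j\le e^{-NE_\eta(b)+o(N)},\qquad
\min_{j:\,a_j\le b}\lambda_j\ge e^{-NE_\eta(b)-o(N)}.
\]
\end{lm}
\begin{IEEEproof}
Let $z(s)=\hat v_j(-s,1)$ and $s_0=(1-\eta)/(1+\eta)$. The form of $Mv_j$ is
\[
2^{-N}\sum_x\binom Nx v_j(x)(\sigma+\eta\tau)^x(\sigma-\eta\tau)^{N-x}.
\]
At the point $(-s_0,1)$ we have $\sigma+\eta\tau=0$ and $\sigma-\eta\tau=2\eta/(1+\eta)$. Therefore
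\begin{equation}\label{eq:ratio}
\lambda_jz(s_0)=(1+1/\eta)^{-N}z(0).
\end{equation}
As $z(0)>0$, both $\lambda_j$ and $z(s_0)$ are positive. It remains to estimate $z(0)/z(s_0)$.

Let $\omega(s)=(1+s)^2-4s/(1-\eta^2)$. It decreases from $1$ to $0$ on $[0,s_0]$ and satisfies $s\omega'=\omega-1+s^2$. Eliminating $\partial_t$ by homogeneity, the equation $\cD\hat v_j=N^2(1-a_j^2)\hat v_j$ becomes
\[
\cR z\triangleq s(\omega z')'-N\omega z'-N(1+s)z=N^2\gamma z,\qquad
\gamma=\frac{1-a_j^2}{1-\eta^2}.
\]
By \eqref{eq:gersh}, $\gamma\ge-2/N$.

We use Sturm comparison. Let $Z>0$ be continuous on $[0,s_0]$ and smooth inside, with $\omega Z'\to0$ at $s_0$. Then $\Omega=s^{-N}\omega(z'Z-zZ')$ tends to $0$ at $s_0$, and
\[
\Omega'=s^{-N-1}z\,(N^2\gamma Z-\cR Z).
\]
Suppose that $\cR Z\le N^2\gamma Z$. On any interval $(s_1,s_0)$ where $z>0$ we get $\Omega\le0$, so $z/Z$ is nonincreasing there. Hence $z$ has no zero in $[0,s_0]$, and
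\begin{equation}\label{eq:cmp}
z(0)/z(s_0)\ge Z(0)/Z(s_0).
\end{equation}
For $Z=(1+s)^N$ we have $\cR Z/Z=-2N-N(N-1)\omega/(1+s)^2\le N^2\gamma$. So $z>0$ on $[0,s_0]$ for every $j$. It follows in the same way that $\cR Z\ge N^2\gamma Z$ implies the reverse of \eqref{eq:cmp}.

Now take $Z(s)=\exp(N\int_s^{s_0}r)$, for which
\begin{equation}\label{eq:ric}
\frac{\cR Z}{N^2Z}=\omega(sr^2+r)-\frac{s(\omega r)'+1+s}{N}.
\end{equation}
For $g>0$, let $r_g(s)$ be the positive root of $\omega(sr^2+r)=g$. It is smooth on $[0,s_0)$ and is $O((s_0-s)^{-1/2})$. The function $R=\omega r_g$ satisfies $R+sR^2/\omega=g$, so it decreases to $0$. Put $g=(1-b^2)/(1-\eta^2)$.

If $a_j\ge b$, take $r=r_{g+2/N}$. Then \eqref{eq:ric} is at least $g\ge\gamma$, and so
\[
\frac1N\ln\frac{z(0)}{z(s_0)}\le\int_0^{s_0}r_g\,ds+o(1).
\]
If $a_j\le b$, take $r=\chi r_g$, where $\chi$ is a fixed smooth function that vanishes near $s_0$ and satisfies $0\le\chi\le1-\epsilon$ for some $\epsilon>0$. For large $N$, \eqref{eq:ric} is at most $g\le\gamma$. Letting $\chi\uparrow1$ gives the lower bound $\int_0^{s_0}r_g\,ds-o(1)$. Both estimates are uniform in $j$.

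Finally, substitute $\sin\phi=2\sqrt s/\big((1+s)\sqrt{1-\eta^2}\big)$. Then
\[
2sr_g=\frac{\sqrt{1-b^2\sin^2\phi}-\cos\phi}{\cos\phi},\qquad
\frac{ds}{2s}=\frac{\cos\phi\,d\phi}{\sin\phi\sqrt{\cos^2\phi+\eta^2\sin^2\phi}}.
\]
Hence $\int_0^{s_0}r_g\,ds=E_\eta(1)-E_\eta(b)$. The lemma follows from \eqref{eq:ratio} and \eqref{eq:E1}.
\end{IEEEproof}

\subsection{Eigenvectors}
The next lemma says that $v_j$ is concentrated on $|m_x|\le a_j$, and that its decay outside this range starts slowly. We use the matrix $H=I-A/3$. By \eqref{eq:gersh}, it is positive semidefinite with nonnegative entries. It is tridiagonal with row sums $1-m_x^2/3$. Thus, whenever $|m_x|+2k/N\le1$,
\begin{equation}\label{eq:H}
(H^k\one)(x)\ge\big(1-(|m_x|+2k/N)^2/3\big)^k .
\end{equation}

\begin{lm}\label{lm:vec}
Fix $\eta\in[0,1)$ and $b\in(0,1)$.
\begin{enumerate}
\item[(a)] On $\{x:m_x\ge a_j\}$, the vector $v_j$ is positive and nondecreasing. If $a_i\le a_j$, then $v_i/v_j$ is nondecreasing on this set.
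\item[(b)] For $b<b'<1$ there is $c(b,b')>0$ such that, for large $N$, $|v_j(x)|\le e^{-c(b,b')N}$ whenever $a_j\le b$ and $|m_x|\ge b'$.
\item[(c)] There is $B=B(b,\eta)$ with the following property. For fixed $t,\delta>0$ with $t+2\delta\le b$ and all large $N$, some symmetric $v_j$ has $|a_j-t|\le\delta$ and
\[
v_j(x)\ge e^{-B\delta^{3/2}N}\quad\text{for }t+\delta\le|m_x|\le t+2\delta .
\]
\end{enumerate}
\end{lm}
\begin{IEEEproof}
Put $g_x=v_j(x+1)/v_j(x)-1$ and $V_x=(m_x^2-a_j^2)/(1-\eta^2)$. The eigenvalue equation reads $\kappa_0g_0=V_0$ and
\begin{equation}\label{eq:rec}
\kappa_xg_x=\kappa_{x-1}\frac{g_{x-1}}{1+g_{x-1}}+V_x .
\end{equation}
Note that $(1-m_x^2)/4\le\kappa_x\le1$. As long as $m_x\ge a_j$, induction gives $v_j(x)>0$ and $g_x\ge m_x^2-a_j^2\ge0$. It also shows that $g_x$ increases when $a_j$ is lowered. This proves (a). The range $(b+b')/2\le m_x\le b'$ contains a positive fraction of the indices, and $g_x$ is bounded away from $0$ there if $a_j\le b$. Since $|v_j|\le1$, part (b) follows.

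For (c), choose $x_0$ with $|m_{x_0}-t|\le1/N$, and let $k=\lceil\sqrt N\rceil$. Expanding \eqref{eq:H} in eigenvectors gives an index $j$ with
\[
(1-a_j^2/3)^k\,v_j(x_0)\,\langle v_j,\one\rangle\ge\frac{\big(1-(t+o(1))^2/3\big)^k}{N+1}.
\]
In particular $\langle v_j,\one\rangle\ne0$, so $v_j$ is symmetric. Since $|\langle v_j,\one\rangle|\le\sqrt{N+1}$, we also get $a_j\le t+o(1)$ and $|v_j(x_0)|\ge e^{-o(N)}$. Part (b) then forces $a_j\to t$.

Let $x_1$ be the largest index with $m_{x_1}\ge a_j$, so that $|x_1-x_0|=o(N)$. If $x_0\le x_1$, then $v_j(x_1)\ge v_j(x_0)>0$ by (a). If $x_0>x_1$, the three-term recurrence has bounded coefficients between these indices, and $0<v_j(x_1-1)\le v_j(x_1)$. Hence $|v_j(x_0)|\le e^{o(N)}v_j(x_1)$. In both cases $v_j(x_1)\ge e^{-o(N)}$.

For $x\le x_1$, put $y_x=\kappa_xg_x$. By \eqref{eq:rec}, $y_x\le\varphi(y_{x-1})+V_x$, where $\varphi(y)=y/(1+y)$. On $[0,\infty)$ the map $\varphi$ is increasing and $1$-Lipschitz, and its $l$th iterate is at most $1/l$. Take $l=\lceil\delta^{-1/2}\rceil$. If $m_x\le t+2\delta$ and $N$ is large, then
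\[
y_x\le\frac1l+V_{x-l+1}+\dots+V_x\le\frac1l+\frac{5l\delta}{1-\eta^2}.
\]
Thus $g_x=O(\sqrt\delta)$, with a constant depending only on $b$ and $\eta$. There are at most $(\delta+o(1))N$ steps from such an $x$ to $x_1$. This proves (c).
\end{IEEEproof}

\section{Upper Bound on the Noisy Capacity}\label{sec:upper}
We show that the missing weights are detected by some eigenvector that reaches only slightly into the forbidden range. The constraint is one-sided, so the density could be exponentially large on permitted weights. The first two steps of the proof deal with this.

\begin{lm}\label{lm:detect}
Fix $\eta\in[0,1)$, $0<a<b<1$, and $c>0$. For large $N$, let $u$ be any density that depends only on the weight and vanishes where $m_x>a$. Then $|\langle u-\one,v_j\rangle|>e^{-cN}$ for some $j$ with $a_j\le b$.
\end{lm}
\begin{IEEEproof}
Suppose that this fails for infinitely many $N$. Fix $a<b_0<b_1<b_2<b$. Let $\delta>0$ be small, with $b_1\le b_2-\delta$ and $b_2+2\delta\le b$. Implied constants below do not depend on $\delta$, and $N$ is large in terms of $\delta$.

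\emph{Step 1: a bound on $u$.} Let $U(t)=1+\max_{|m_x|\le t}u(x)$. Since $u(x)\le2^N/\binom Nx\le(N+1)e^{Nm_x^2}$, we have $U(2\delta)\le e^{5\delta^2N}$.

For fixed $t\in[\delta,b_2]$, let $v$ be the eigenvector from Lemma~\ref{lm:vec}(c). It is positive where $|m_x|>t+\delta$. By our supposition, $\langle u,v\rangle\le\sqrt{N+1}+1$. Hence
\begin{equation}\label{eq:tail}
\sum_{|m_x|>t+\delta}u(x)v(x)\le2(N+1)U(t+\delta).
\end{equation}
All terms on the left are nonnegative, so
\[
U(t+2\delta)\le3(N+1)e^{B\delta^{3/2}N}U(t+\delta).
\]
Apply this for $t=\delta,2\delta,\dots,\lfloor b_2/\delta\rfloor\delta$. There are at most $1/\delta$ steps, so $U(b_2+\delta)\le e^{O(\sqrt\delta)N}$.

\emph{Step 2: truncation.} Let $\tilde u$ equal $u$ where $|m_x|\le b_2+\delta$, and $0$ elsewhere. Take $v$ as above with $t=b_2$, and let $a_j\le b_1$. By Lemma~\ref{lm:vec}(a), the maximum of $|v_j|/v$ over $|m_x|>b_2+\delta$ occurs at an innermost index. By parts (b) and (c), it is at most $e^{-c(b_1,b_2)N+B\delta^{3/2}N}$. With \eqref{eq:tail}, this gives
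\[
|\langle u-\tilde u,v_j\rangle|\le e^{-c(b_1,b_2)N+O(\sqrt\delta)N}.
\]
Put $c'=\frac12\min\{c,c(b_1,b_2)\}$. For small $\delta$ we conclude that
\begin{equation}\label{eq:trunc}
|\langle\tilde u-\one,v_j\rangle|\le e^{-c'N}\ \text{ for }a_j\le b_1,\qquad
\|\tilde u-\one\|\le e^{O(\sqrt\delta)N}.
\end{equation}

\emph{Step 3: a test inside the forbidden range.} Fix $\epsilon\in(0,c')$, independent of $\delta$, with $a<b_0-3\epsilon$ and $b_0+3\epsilon<b_1$. Let $k=\lfloor\epsilon N\rfloor$, and choose $x_0$ with $|m_{x_0}-b_0|\le1/N$. As $H$ is tridiagonal, $(H^k\tilde u)(x_0)=0$. By \eqref{eq:H}, and by splitting the eigenvector expansion at $a_j=b_1$ and using \eqref{eq:trunc},
\[
\Big(1-\frac{(b_0+3\epsilon)^2}{3}\Big)^k\le\big(H^k(\one-\tilde u)\big)(x_0)
\le(N+1)e^{-c'N}+\Big(1-\frac{b_1^2}{3}\Big)^ke^{O(\sqrt\delta)N}.
\]
The left side is at least $e^{-\epsilon N}$, so it is exponentially larger than the first term on the right. For small enough $\delta$ it is also exponentially larger than the second. This is a contradiction.
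\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, converse]
Let $D_L$ be the minimum of $D(u)$ over densities on $L$-bit words of weight at least $W$. Constrained windows spaced $J\lceil L/J\rceil<2L$ apart are disjoint. Hence $G^{(L,J,W)}\ge D_L/(2L)$. By convexity and permutation symmetry, $D_L$ is attained by a function $u$ of the weight.

Suppose that $w>0$. Fix $1-2w<a<b<1$ and $c>0$, and take $j$ from Lemma~\ref{lm:detect} with $N=L$. For $\psi=Tv_j$ we have
\[
\|\psi\|_\infty\le1,\qquad\|\psi\|_Q^2=\lambda_j,\qquad
\EE_Q[(Tu-1)\psi]=\lambda_j\langle u-\one,v_j\rangle .
\]
So \eqref{eq:test} gives $e^{-cL}\le D_L/\lambda_j+2\sqrt{D_L/\lambda_j}$. By Lemma~\ref{lm:val},
\[
D_L\ge\tfrac19\lambda_je^{-2cL}\ge e^{-L(E_\eta(b)+2c)-o(L)}.
\]
Now let $c\downarrow0$ and $b\downarrow1-2w$.

If $w=0$, take $\psi=\prod_{i=1}^L(1+\xi(y_i)/\eta)$. Its mean given the input is $\prod_i(1+(-1)^{X_i})$, which vanishes on every nonzero word. Since $W\ge1$ and $\EE_Q\psi=1$, the left side of \eqref{eq:test} equals $1$. Both $\|\psi\|_\infty$ and $\|\psi\|_Q^2$ are at most $(1+1/\eta)^L$. Hence $D_L\ge\frac19(1+1/\eta)^{-L}$.

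In both cases $\limsup-L^{-1}\ln G^{(L,J,W)}\le E_\eta(1-2w)$. An additional constraint on the zeros can only increase the gap.
\end{IEEEproof}

\section{Lower Bound on the Noisy Capacity}\label{sec:lower}
We first hide a weight restriction on a single segment. We then combine such restrictions, of different strengths, along the whole sequence.

\subsection{Densities on One Segment}
\begin{lm}\label{lm:block}
Fix $\eta\in(0,1)$ and $0<b<b'<1$. There is $c>0$ such that, for large $N$, some density $q$ depending only on the weight satisfies
\[
q(x)=0\ \text{ if }|m_x|>b',\qquad |q(x)-1|\le e^{-cN}\ \text{ if }|m_x|\le b',
\]
and $\|T(q-\one)\|_Q^2\le e^{-NE_\eta(b)+o(N)}$.
\end{lm}
\begin{IEEEproof}
Let $\Pi$ be the orthogonal projection onto the span of the $v_j$ with $a_j\le b$. Let $F$ be the projection onto the coordinates with $|m_x|>b'$. By Lemma~\ref{lm:vec}(b), $\Pi F$ has exponentially small norm. Hence
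\[
g=(I-\Pi F\Pi)^{-1}\Pi F\one
\]
is exponentially small, and it lies in the range of $\Pi$.

Put $f=(I-F)g-F\one$. Then $f=-1$ where $|m_x|>b'$, and $f$ is exponentially small elsewhere. Moreover $\Pi f=0$, so Lemma~\ref{lm:val} gives
\[
\|Tf\|_Q^2=\langle f,Mf\rangle\le(N+1)e^{-NE_\eta(b)+o(N)}.
\]
Thus $|\EE f|\le\|Tf\|_Q$ is exponentially small too. Take $q=(\one+f)/(1+\EE f)$.
\end{IEEEproof}

\subsection{An Input Distribution for All Windows}
Let $w<1/2$ and fix $0<a<1-2w$. Fix an integer $K$ so large that
\begin{equation}\label{eq:K}
\frac2K<a,\qquad\frac{Ka+1}{K+1}<1-2w .
\end{equation}
Divide the input into $n'\ge K$ \emph{segments} of length $N=\lfloor L/(K+1)\rfloor$. Throughout this section, how large $N$ must be does not depend on $n'$.

For $1\le i<K$, let $q_i$ be the density of Lemma~\ref{lm:block} with $b=(i-\frac12)/K$ and $b'=i/K$. Put $q_0=0$, $q_K=\one$, and $d_i=q_i-q_{i-1}$. The \emph{level} of a segment of weight $x$ is $\ell(x)=\max\{1,\lceil K|m_x|\rceil\}$. For large $N$, uniformly in $x$,
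\begin{gather}
\sum_{i=1}^Kd_i=\one,\qquad\EE d_1=1,\qquad\EE d_i=0\ \ (i\ge2),\label{eq:d1}\\
d_i(x)=0\ \ (i<\ell(x)),\qquad d_{\ell(x)}(x)=1+o(1),\qquad d_i(x)=o(1)\ \ (i>\ell(x)),\label{eq:d2}\\
\|Td_i\|_Q\le2\exp\!\Big(-\frac N2E_\eta\Big(\frac{\max\{i-2,0\}}K\Big)\Big).\label{eq:d3}
\end{gather}

A \emph{frame} is a set of $K$ consecutive segment indices. Given $\bi\in\{1,\dots,K\}^{n'}$, a frame is \emph{bad} if the average of $i_t/K$ over it exceeds $a$. The word $\bi$ is \emph{good} if it has no bad frame. For segment weights $x_1,\dots,x_{n'}$, define
\begin{equation}\label{eq:u}
u(x_1,\dots,x_{n'})=\sum_{\bi\text{ good}}\ \prod_{t=1}^{n'}d_{i_t}(x_t).
\end{equation}
The terms have both signs and $n'$ is unbounded, so positivity needs proof.

\begin{lm}\label{lm:pos}
For large $L$ and every $n'$, the function $u$ is a density. On its support, any $L$ consecutive symbols contain at least $W$ ones and at least $W$ zeros.
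\end{lm}
\begin{IEEEproof}
The word $(1,\dots,1)$ is good, so $\EE u=1$ by \eqref{eq:d1}.

Let $\bl=(\ell(x_t))_t$. If $u\ne0$, then by \eqref{eq:d2} some good word dominates $\bl$, so $\bl$ is good. Any $L$ consecutive symbols contain all the segments of some frame. Their numbers of ones and zeros therefore differ by at most $NKa+L-NK$. By \eqref{eq:K}, this is at most $L-2W$ for large $L$.

It remains to show that $u>0$ when $\bl$ is good. For a set $S$ of segment indices, let
\[
\mu(S)=\sum_{\bi}\ \prod_{t\in S}\frac{d_{i_t}(x_t)}{d_{\ell_t}(x_t)},
\]
where $\bi$ runs over the good words that differ from $\bl$ exactly on $S$. By \eqref{eq:d2}, for large $N$ we have $|\mu(S)|\le\epsilon^{|S|}$ with $\epsilon=1/(3K2^K)$. If $\min S_2-\max S_1\ge K$, then no frame meets both sets. Since $\bl$ is good, this gives $\mu(S_1\cup S_2)=\mu(S_1)\mu(S_2)$.

Put $Z_p=\sum_{S\subseteq\{1,\dots,p\}}\mu(S)$, with $Z_p=1$ for $p\le0$. Then $u=Z_{n'}\prod_td_{\ell_t}(x_t)$. Splitting $S$ at its last gap of length at least $K$ yields
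\[
Z_p=Z_{p-1}+\sum_R\mu(R)Z_{\min R-K},
\]
where $R$ runs over the sets with maximum $p$ whose consecutive elements differ by less than $K$. There are at most $K^j$ such sets of size $j$, and each has $p-(\min R-K)\le jK$. Suppose that $Z_{p'}\ge Z_{p'-1}/2>0$ for all $p'<p$. Then $Z_{\min R-K}\le2^{jK}Z_{p-1}$, and so
\[
Z_p\ge Z_{p-1}\Big(1-\sum_{j\ge1}(K2^K\epsilon)^j\Big)=\frac{Z_{p-1}}2 .
\]
By induction, $Z_{n'}>0$.
\end{IEEEproof}

\subsection{Cluster Expansion at the Output}
\begin{lm}\label{lm:cluster}
Let $\beta=\exp\big(-\frac12NKE_\eta(a-2/K)\big)$. There is a constant $B_K$ such that $D(u)\le B_Kn'\beta^2$ for large $L$ and every $n'$.
\end{lm}
\begin{IEEEproof}
For an interval $I$ of segment indices, let $\zeta_I(\bi)=\sum(-1)^{|\mathcal C|}$. The sum is over sets $\mathcal C$ of bad frames that are connected under overlap and have union $I$. This quantity depends only on the restriction $\bi_I$, and $|\zeta_I|\le2^{|I|}$.

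By inclusion--exclusion, the indicator that $\bi$ is good equals $\sum_{\cI}\prod_{I\in\cI}\zeta_I(\bi)$. Here $\cI$ runs over all families of disjoint intervals, including the empty family. Insert this in \eqref{eq:u} and sum out the remaining indices by \eqref{eq:d1}. As the channel is memoryless,
\[
Tu=\sum_{\cI}\prod_{I\in\cI}\psi_I,\qquad
\psi_I=\sum_{\bi_I}\zeta_I(\bi)\prod_{t\in I}Td_{i_t},
\]
where the factor with index $t$ is a function of the $t$th output segment. By \eqref{eq:d1}, $\EE_Q\psi_I=\zeta_I(1,\dots,1)=0$.

If $\zeta_I(\bi)\ne0$, then bad frames cover $I$. A maximal disjoint collection of them has at least $|I|/(3K)$ members. Since $E_\eta$ is convex and increasing, \eqref{eq:d3} shows that the product of $\|Td_{i_t}\|_Q$ over a bad frame is at most $2^K\beta$. Every other factor is at most $2$. Hence
\begin{equation}\label{eq:psi}
\|\psi_I\|_Q\le(4K)^{|I|}\beta^{\lceil|I|/(3K)\rceil}.
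\end{equation}

Expand $\|Tu\|_Q^2$ as a sum over pairs of families $(\cI,\cI')$. A term vanishes if an interval of one family meets no interval of the other, because that factor has mean zero and is independent of the rest. By Cauchy--Schwarz and independence, every other term is at most the product of the norms of all its factors.

Group the intervals of such a pair into components under overlap. Each component has at least two intervals, and distinct components have distinct left ends. Therefore $\|Tu\|_Q^2\le(1+\Sigma)^{n'}$, where $\Sigma$ bounds the sum of the norm products over all components with a given left end.

List the $j$ intervals of a component in order of their left ends. Given their lengths, with total $l$, the left ends form a nondecreasing sequence in a range of $l$ positions. This leaves at most $2^{l+j}$ choices, and there are $2^j$ assignments to the two families. By \eqref{eq:psi}, we may take
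\[
\Sigma=\sum_{j\ge2}\Big(4\sum_{l\ge K}(8K)^l\beta^{\lceil l/(3K)\rceil}\Big)^j .
\]
As $K$ is fixed and $\beta\to0$, we have $\Sigma\le B_K\beta^2$. Lemma~\ref{lm:div} gives $D(u)\le n'\Sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, achievability]
For $w=1/2$ it suffices that $G^{(L,J,W)}\le\ln2$. For $w<1/2$, take $n'=\lceil n/N\rceil$ and keep the first $n$ symbols of a word drawn from $u$. By Lemma~\ref{lm:pos}, the result satisfies both versions of the constraint for every $J$. Deleting symbols does not increase $D$. So Lemma~\ref{lm:cluster} gives $G^{(L,J,W)}\le B_K\beta^2/N$, and
\[
\liminf_{L\to\infty}-\frac1L\ln G^{(L,J,W)}\ge\frac K{K+1}E_\eta(a-2/K).
\]
Let $K\to\infty$ and then $a\uparrow1-2w$.
\end{IEEEproof}

\section{Further Properties of $(L,J,W)$-SSW Codes}\label{sec:prop}
\subsection{Exact Independence}
Let $k^*(L,J,W)$ be the largest $k\le L$ such that, at every length, some distribution on the code makes any $k$ symbols independent and uniform. A receiver that sees only $k^*$ symbols then cannot detect the constraint at all. The upper bound in the next theorem concerns a single window and is due to Tiet\"av\"ainen \cite{Tiet}; see \cite{Bazzi} on its tightness. The theorem shows that it is attained asymptotically in all windows at once.

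\begin{thm}\label{thm:indep}
Let $L\to\infty$, with $W\ge1$, $W/L\to w\in[0,1/2]$, and any $J\in\{1,\dots,L\}$. Then
\[
k^*(L,J,W)/L\to1-2\sqrt{w(1-w)} .
\]
\end{thm}
\begin{IEEEproof}
Use the matrix $A$ with $\eta=0$, and put $\Phi(a)=1-\sqrt{1-a^2}$. By \eqref{eq:D},
\[
\cD\,\sigma^{N-j}\tau^j=\big[(N-j)(N-j-1)-2j\big]\sigma^{N-j}\tau^j-j(j-1)\sigma^{N-j+2}\tau^{j-2}.
\]
So $a_j^2=1-(1-j/N)^2+O(1/N)$, and $v_0,\dots,v_k$ span the same space as the forms $\sigma^{N-j}\tau^j$ with $j\le k$. The inner product of a weight function $f$ with the $j$th of these forms is $\pm\EE[f\cdot(-1)^{X_1+\dots+X_j}]$. Thus $f$ has no Fourier--Walsh term of degree at most $k$ exactly when it is orthogonal to $v_0,\dots,v_k$.

For the upper bound, symmetrize the law of one window. If $w>0$, Lemma~\ref{lm:detect} gives $k^*\le L\Phi(b)+o(L)$ for every $b\in(1-2w,1)$. If $w=0$, use $k^*\le L$.

For the lower bound, assume $w<1/2$ and repeat the construction of Section~\ref{sec:lower}. In the proof of Lemma~\ref{lm:block}, $\Pi f=0$ now gives $\EE f=0$ directly, so $q=\one+f$. Properties \eqref{eq:d1} and \eqref{eq:d2} hold as before, and hence so does Lemma~\ref{lm:pos}. In place of \eqref{eq:d3}, all terms of $d_i$ have degree at least $N\Phi(\max\{i-2,0\}/K)$.

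Now $1-u$ is the sum of the products in \eqref{eq:u} over the words that are not good. Since $\Phi$ is convex and increasing, all its terms have degree at least $NK\Phi(a-2/K)$. Any smaller number of symbols are therefore independent and uniform. Let $K\to\infty$ and then $a\uparrow1-2w$.
\end{IEEEproof}

\subsection{Windows above Half Weight}
For $w>1/2$ the skip length matters even to first order. Let $I(p)$ be the mutual information of one channel use with $\Pr(X=1)=p$. The following elementary result gives a long-window explanation of the observation in \cite{WTVM} that overlapping windows can outperform SEC codes.

\begin{thm}\label{thm:heavy}
Fix a BMS channel with $\eta>0$. Let $L\to\infty$ with $W/L\to w\in(1/2,1)$ and $L/J\to k+\theta$, where $k\ge1$ is an integer and $0\le\theta<1$. Then $C^{(L,J,W)}$ tends to the maximum of $(1-\theta)I(p)+\theta I(p')$ over $p,p'\in[0,1]$ with
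\begin{equation}\label{eq:heavy}
k(1-\theta)p+(k+1)\theta p'\ge(k+\theta)w .
\end{equation}
This maximum equals the SEC limit $I(w)$ if $\theta=0$, and is strictly larger if $\theta>0$.
\end{thm}
\begin{IEEEproof}
Apart from the ends of the word, a fraction $1-\theta+o(1)$ of the positions lie in exactly $k$ windows, and a fraction $\theta+o(1)$ lie in exactly $k+1$. Let $p$ and $p'$ be the average probabilities of a one in these two classes. Summing the window constraints gives \eqref{eq:heavy} up to $o(1)$. The upper bound follows from $I(X^n;Y^n)\le\sum_iI(X_i;Y_i)$ and the concavity of $I$.

Conversely, let $p,p'$ satisfy \eqref{eq:heavy} strictly. Such pairs are dense in the feasible set because $w<1$. Draw independent bits $X^n$ with these biases, and put ones in positions outside the two classes. By Hoeffding's inequality, each window violates the constraint with probability $e^{-\Omega(L)}$. Overwrite all violating windows with ones. This gives a codeword $\tilde X^n$, with output $\tilde Y^n$.

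The set $S$ of changed positions has entropy at most $n\cdot o(1)$. An output for $X^n$ can be simulated from $(\tilde Y^n,S)$, by sending fresh zeros at the positions in $S$. Hence $I(X^n;Y^n)\le I(\tilde X^n;\tilde Y^n)+H(S)$, which proves the lower bound.

On $(0,1)$, the function $I$ is smooth, strictly concave, and symmetric about $1/2$. So $I'(w)<0$, and the maximum is $I(w)$ when $\theta=0$. When $\theta>0$, take $p=w-\epsilon(k+1)\theta$ and $p'=w+\epsilon k(1-\theta)$. This pair satisfies \eqref{eq:heavy} and has value $I(w)-\epsilon\theta(1-\theta)I'(w)+O(\epsilon^2)$, which exceeds $I(w)$ for small $\epsilon>0$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
On a BMS channel with $0<\eta<1$, requiring a limiting fraction $w\le1/2$ of ones in windows of length $L$ costs $\exp(-LE_\eta(1-2w)+o(L))$ in capacity. In this range, constraining every window has the same exponent as constraining disjoint subblocks. Above half weight, the spacing of the windows can change the limiting capacity itself.

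We have not determined the subexponential factor in the gap. The formula also relies on the commutation in Lemma~\ref{lm:comm}, which uses a uniform binary input. The exponent for asymmetric channels and for larger alphabets remains open.

\end{document}
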